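# A Short Proof That Isolated Global Minimizers Attract Sufficient-Decrease Local Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Global optimization methods often refine their trial points by a local search. Di Pillo, Lucidi and Rinaldi studied searches on a locally Lipschitz function that decrease it by a fixed multiple of the squared step and accumulate only at Clarke stationary points. They proved that a global minimizer attracts such searches if it is an isolated stationary point and satisfies a nonsmooth second-order condition. In this note, we prove their theorem without the second-order condition. We add to the objective a multiple of the squared distance from a ball, and one chain of inequalities shows that a level set of the resulting function traps the iterates. For completeness, we also give short proofs of their two convergence theorems for the global phase.

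**Keywords** Global optimization · Neighborhood of attraction · Sufficient decrease · Nonsmooth optimization · Exact penalty functions

## 1 Introduction

A local search is useful in global optimization when it reaches a global minimizer from every point close enough to it. Results of this kind are known as capture theorems. The classical one concerns gradient methods for smooth functions (see [1, Sect. 1.2] and [2, Theorem 2.2.7]). Versions for non-isolated minimizers are given in [3, Sect. 3], and nonsmooth functions are treated in [4] under the Kurdyka–Łojasiewicz inequality and a relative error condition.

For derivative-free methods, the natural hypothesis is a sufficient decrease of the objective. Extending a result of [5], Di Pillo, Lucidi and Rinaldi [6, Theorem 4.1] proved a capture theorem under this hypothesis for locally Lipschitz functions. This is the theorem that we reprove. Their argument derives quadratic growth from a second-order Dini condition, through a lemma of Huang and Ng [7], and then estimates the distance of each iterate from the minimizer.

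A shorter route, and the closest to ours, is to adapt the classical capture argument. One takes two concentric balls and bounds the objective from below on the annulus between them. One then bounds the step length, uses the triangle inequality to keep the next iterate in the larger ball, and uses the first bound to place it in the smaller one. This route also avoids second-order conditions. We take from it the idea of trapping the iterates in a level set. Our proof has two features:

- it needs one ball and one threshold, and no growth estimate, step-length bound or triangle inequality;
- invariance follows by substituting the sufficient decrease condition into a single penalized function, and the only other tool is compactness.

The squared-distance penalty is a classical device, but we are not aware of an earlier use of it for this purpose.

The note is organized as follows. Sect. 2 contains the definitions. In Sect. 3, we treat the global phase of [6] by standard penalty arguments, for which we claim no novelty. In Sect. 4, which is independent of Sect. 3, we prove the main theorem. Sect. 5 concludes. The theorems are numbered as in [6].

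## 2 Preliminaries

Let $\phi:\Re^n\to\Re$ be locally Lipschitz. We write $\operatorname{dist}(y,B)=\inf_{x\in B}\|y-x\|$.

**Definition 2.1** A point $x$ is *(Clarke) stationary* for $\phi$ iff

$$\limsup_{y\to x,\ t\downarrow 0}\frac{\phi(y+td)-\phi(y)}{t}\ge 0,\quad \forall d\in\Re^n .$$

Taking $y=x$ shows that every global minimizer is stationary. We will use no other property of stationary points.

**Definition 2.2** Given $\nu>0$, a sequence $\{x^k\}$ is *$\nu$-admissible* iff all its accumulation points are stationary and

$$\phi(x^{k+1})+\nu\|x^{k+1}-x^k\|^2\le\phi(x^k),\quad\forall k. \tag{1}$$

With $x^{k+1}=x^k+\beta^kd^k$, these are exactly the conditions imposed on the local search in [6, Theorem 4.1].

## 3 Convergence of the Exact Penalty Global Phase

The algorithm of [6], which builds on [8], addresses the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad s(x):=(l-x,\ x-u)\le 0, \tag{2}$$

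where $f$ and $g$ are continuously differentiable, $l,u$ are finite, and the feasible set $\mathcal F$ is nonempty. Let $f^\star$ be the optimal value.

Fix $1<q<\infty$ and $\alpha_j>0$, and let $\mathcal D$ be the bounded open box $\{x: s_j(x)<\alpha_j,\ j=1,\dots,2n\}$. On $\mathcal D$, let $c$ be the vector with components $g_i$ and $s_j/(\alpha_j-s_j)$, and set

$$v(x)=\|\max\{0,c(x)\}\|_q,\qquad P_q(x;\varepsilon)=f(x)+v(x)/\varepsilon .$$

We put $v=+\infty$ outside $\mathcal D$. Then $v:\Re^n\to[0,+\infty]$ is continuous, vanishes exactly on $\mathcal F$, and is continuously differentiable on $\mathcal D\setminus\mathcal F$.

The algorithm uses $\varepsilon^0>0$, $\sigma,\rho\in\,]0,1[$, and tolerances $\delta^k\to0$, $\tau^k\to0$. At iteration $k$, it finds $x^k\in\mathcal D$ with

$$P_q(x^k;\varepsilon^k)\le P_q(x;\varepsilon^k)+\delta^k,\quad\forall x\in\mathcal D. \tag{3}$$

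If $x^k\notin\mathcal F$, it computes approximations $F^k=\nabla f(x^k)+O(\tau^k)$ and $V^k=\nabla v(x^k)+O(\tau^k)$, and sets $\varepsilon^{k+1}=\sigma\varepsilon^k$ provided that

$$\varepsilon^k\big(\|F^k\|_q+v(x^k)\big)>\rho\|V^k\|_q. \tag{4}$$

In all other cases, $\varepsilon^{k+1}=\varepsilon^k$.

**Theorem 3.1** *Every accumulation point $\bar x$ of $\{x^k\}$ is a global solution of Problem (2).*

*Proof* Taking a global solution as $x$ in (3) gives $f(x^k)+v(x^k)/\varepsilon^k\le f^\star+\delta^k$. Hence $f(\bar x)\le f^\star$ and, as $f$ is bounded on $\mathcal D$, $v(x^k)\le C\varepsilon^k$ for some constant $C$. In particular, $\bar x\in\mathcal D$. It remains to show that $v(\bar x)=0$, which is clear if $\varepsilon^k\to0$.

Otherwise, $\varepsilon^k=\varepsilon$ for large $k$, and $\bar x$ minimizes $P_q(\cdot;\varepsilon)$ by (3). Suppose that $v(\bar x)>0$. Then $\nabla v(\bar x)=-\varepsilon\nabla f(\bar x)$. Along a subsequence converging to $\bar x$, the iterates are eventually infeasible and violate (4). In the limit,

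$$\varepsilon\big(\|\nabla f(\bar x)\|_q+v(\bar x)\big)\le\rho\,\varepsilon\|\nabla f(\bar x)\|_q ,$$

which is impossible, since $\rho<1$. □

**Theorem 3.2** *If the Mangasarian–Fromovitz constraint qualification holds at every global solution of Problem (2), then $\varepsilon^k$ is eventually constant.*

*Proof* Otherwise, $\varepsilon^k\to0$, and a subsequence of infeasible iterates satisfying (4) converges to a point $\bar x$. This point is a global solution by Theorem 3.1. Along the subsequence, (4) gives $V^k\to0$, so that $\nabla v(x^k)\to0$.

Where $s_j=0$, the gradient of $s_j/(\alpha_j-s_j)$ is $\nabla s_j/\alpha_j$. Hence the constraint qualification provides a $d$ with $\nabla c_i(\bar x)'d<-1$ whenever $c_i(\bar x)=0$. For large $k$ in the subsequence, $c_i(x^k)>0$ therefore implies $\nabla c_i(x^k)'d\le-1$. With $w_i=\max\{0,c_i(x^k)\}/v(x^k)\in[0,1]$, we get

$$\nabla v(x^k)'d=\sum_i w_i^{q-1}\nabla c_i(x^k)'d\le-\sum_i w_i^{q}=-1,$$

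a contradiction. □

## 4 A Neighborhood of Attraction for the Local Search

We can now state the main result. It contains [6, Theorem 4.1], where $x^\star$ is also required to be a second-order Dini stationary point.

**Theorem 4.1** *Let $\phi:\Re^n\to\Re$ be locally Lipschitz, let $\nu>0$, and let $x^\star$ be a global minimizer of $\phi$ which is an isolated Clarke stationary point. Then there is an open set $\mathcal L$ containing $x^\star$, depending only on $\phi$, $\nu$ and $x^\star$, such that every $\nu$-admissible sequence with $x^{\bar k}\in\mathcal L$ for some $\bar k$ satisfies:*

- *$x^k\in\mathcal L$ for all $k\ge\bar k$;*
- *$x^k\to x^\star$.*

*Proof* Let $B$ be an open ball centered at $x^\star$ whose closure $\bar B$ contains no other stationary point. Define

$$\Phi(y)=\phi(y)+\nu\operatorname{dist}(y,B)^2,\qquad m=\min_{y\notin B}\Phi(y),\qquad \mathcal L=\{x\in B:\phi(x)<m\}.$$

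The minimum is attained, because $\Phi$ is continuous and, as $\phi\ge\phi(x^\star)$, tends to $+\infty$ at infinity. A point $y\notin B$ with $\Phi(y)\le\phi(x^\star)$ would be a second global minimizer of $\phi$ in $\bar B$, hence a second stationary point there. Thus $m>\phi(x^\star)$, and the open set $\mathcal L$ contains $x^\star$.

If $x^k\in\mathcal L$, then $x^k\in B$, and (1) gives

$$\phi(x^{k+1})\le\Phi(x^{k+1})\le\phi(x^{k+1})+\nu\|x^{k+1}-x^k\|^2\le\phi(x^k)<m .$$

Since $\Phi\ge m$ outside $B$, it follows that $x^{k+1}\in\mathcal L$. Hence $x^k\in\mathcal L$ for all $k\ge\bar k$. These points lie in the compact set $\bar B$, where the only possible accumulation point is $x^\star$. Therefore $x^k\to x^\star$. □

The following remarks are not needed for the proof.

**Remark 4.1** Isolation is necessary for one neighborhood to attract all admissible sequences. If $x^\star$ is not isolated, each of its neighborhoods contains another stationary point, and the constant sequence at that point is $\nu$-admissible.

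**Remark 4.2** The shorter proof loses nothing in the size of the neighborhood. The proof in [6] works in a ball $B(x^\star,\eta)$ that contains no other stationary point and on which $\phi(x)-\phi(x^\star)\ge\gamma\|x-x^\star\|^2$, with $\gamma>0$. It produces the set

$$\Big\{x\in B(x^\star,\eta):\ \phi(x)<\phi(x^\star)+\frac{\eta^2\gamma\nu}{2(2\nu+\gamma)}\Big\}. \tag{5}$$

In that situation, give $B$ the radius $r=\eta\sqrt\nu/(\sqrt\gamma+\sqrt\nu)$, so that

$$\kappa:=\gamma r^2=\nu(\eta-r)^2=\frac{\eta^2\gamma\nu}{(\sqrt\gamma+\sqrt\nu)^2}>\frac{\eta^2\gamma\nu}{2(2\nu+\gamma)} .$$

The growth bound for $r\le\|y-x^\star\|<\eta$, and the penalty term for $\|y-x^\star\|\ge\eta$, show that $m\ge\phi(x^\star)+\kappa$. The growth bound also places the set (5) inside $B$. Hence $\mathcal L$ contains (5).

**Remark 4.3** In [6], the local search is applied to $\phi=P_q(\cdot;\varepsilon)$, which is locally Lipschitz only on $\mathcal D$. Our proof applies unchanged to sequences in $\mathcal D$ if we choose $\bar B\subset\mathcal D$, because $P_q(\cdot;\varepsilon)$ is continuous as a map from $\Re^n$ to $\Re\cup\{+\infty\}$.

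## 5 Conclusions

We have shown that the attraction theorem of [6] follows from compactness and one chain of inequalities, and that its second-order hypothesis can be dropped. For a locally Lipschitz function, a global minimizer has a neighborhood attracting all $\nu$-admissible sequences if and only if it is an isolated Clarke stationary point.
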